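\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}

\title{From One-time Marginals to Path Posteriors in Polynomial Time\\
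for Smooth Elliptic Latent SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-free variational inference fits a latent stochastic differential equation (SDE) through the one-time marginals of its posterior.
A weighted Helmholtz decomposition identifies the best path law with given marginals, but the algorithm based on it requires Gaussian marginals and state-independent noise.
We ask whether marginals can be turned into path laws efficiently in general.
For the exact Helmholtz objective the answer is negative. It is NP-hard to approximate for normalizing-flow marginals, and it can leave a constant gap even when the marginals are exponentially accurate.
We then prove that a small birth--death relaxation removes both obstacles.
Our setting is that of smooth, uniformly elliptic models and smooth marginals with exponential tails. It allows nonlinear drift, state-dependent noise and arbitrary multimodality.
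Up to $\delta$ nats per unit time, the relaxed objective is a valid likelihood bound and is as tight as the bound of every path law whose marginals lie within an inverse polynomial Wasserstein distance of the prescribed ones.
An auxiliary Markov chain, run at frozen time, estimates it at a cost polynomial in the dimension, the regularity bounds and $1/\delta$, with no further dependence on the horizon.
Consequently, given smooth approximate posterior marginals of inverse polynomial accuracy that can be sampled and evaluated, one can estimate the log likelihood and approximately sample posterior trajectories in polynomial time.
No mixing or isoperimetric assumption is needed.
\end{abstract}

\section{Introduction}

A latent SDE explains a noisy time series by a hidden diffusion. Fitting one requires an approximation to the posterior over the hidden trajectories.
Simulation-based variational inference (VI) parameterizes a posterior drift and integrates it over the whole horizon \cite{archambeau,li}.
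Simulation-free VI parameterizes the law of the state at each time, and estimates its objective from randomly chosen times \cite{course,bartosh25}.

The second approach depends on being able to pass from marginals to a path law.
Smith, Trippe and Linderman \cite{smith} showed that an arbitrary choice can be very costly, and that the best choice comes from a weighted Helmholtz decomposition.
Their algorithm, Helmholtz-SDE, treats Gaussian marginals and state-independent noise, and they proved that it closes the gap to the posterior in linear-Gaussian models.
Nonlinear posteriors generally have non-Gaussian marginals. For these, the decomposition is the solution of a high-dimensional Poisson equation, whose probabilistic formula involves running a Langevin diffusion until it mixes.
That can take exponentially long.
It is therefore unclear whether even \emph{perfect} marginals make path inference tractable.

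We show that they do for smooth, uniformly elliptic models, and that approximate marginals suffice.
The key step is to stop matching the marginals exactly.
With exact matching, the optimal objective is NP-hard to approximate and is unstable under exponentially small errors in the marginals (Theorem~\ref{thm:hard}).
We instead allow mass to be created and destroyed, at a high price.
For smooth marginals with exponential tails, the resulting objective is a valid bound, competes with all path laws whose marginals are nearby, and can be estimated in polynomial time, each up to a prescribed error (Theorem~\ref{thm:main}).
This gives a polynomial-time reduction from path inference to the approximation of one-time marginals (Theorem~\ref{thm:sample}).
The reduction does not find good marginals. It shows that, up to polynomial factors, finding them is the only remaining task.

\section{Problem Statement}

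\paragraph{Model.}
The prior $\bbP$ is the law on $C([0,T];\R^K)$, $T\ge1$, of
\begin{equation}\label{eq:prior}
dx(t)=f(x(t))\,dt+\sigma(x(t))\,dW(t),\qquad x(0)\sim p_0 .
\end{equation}
We write $\Sigma=\sigma\sigma^\top$ and $|u|_\Sigma^2=u^\top\Sigma u$.
The generator with drift $b$ is $\cG_b=b\cdot\nabla+\frac12\Sigma:\nabla^2$, its formal adjoint is $\cG_b^\dagger$, and $\cG=\cG_f$.
Observations at times $0\le t_1<\dots<t_N\le T$ enter through $\ell_n(x)=-\log p(y(t_n)\mid x)$.
The posterior is $d\bbQ^\star=p(y)^{-1}\exp\{-\sum_n\ell_n(x(t_n))\}\,d\bbP$, and its marginals are $q_t^\star$.

\paragraph{Regularity.}
Fix an integer $d\ge1$ and a number $\Lambda\ge\max(K,3)$.
A smooth function on $\R^K$ is \emph{tame to order $k$} if it and its partial derivatives of order at most $k$ are bounded by $\Lambda(1+|x|)^d$.
Throughout, $C$ denotes constants that depend only on $d$.

\begin{assumption}[Model]\label{a:model}
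The functions $f_i$, $\ell_n$ and $\log p_0$ are tame to order $12$.
The entries of $\sigma$ are smooth and, with their derivatives up to order $12$, bounded by $\Lambda$.
Moreover $\Sigma\succeq I/\Lambda$, $\ell_n\ge-\Lambda$, $\log p_0\le\Lambda$ and $\E_{p_0}e^{|x|/\Lambda}\le\Lambda$.
Every unit interval contains at most $\Lambda$ observation times, and solutions of \eqref{eq:prior} do not explode.
\end{assumption}

\begin{assumption}[Marginals]\label{a:marg}
The probability densities $q=(q_t)_{0\le t\le T}$ are positive and continuous in $t$. They are smooth in $(x,t)$ on each closed interval between consecutive points of $\{0,t_1,\dots,t_N,T\}$.
For every $t$, the functions $\partial_t^j\log q_t$, $j=0,1,2$, are tame to order $5$, and $\E_{q_t}e^{|x|/\Lambda}\le\Lambda$.
\end{assumption}

Assumption~\ref{a:marg} covers Gaussians, Gaussian mixtures and smooth normalizing flows with suitably bounded parameters.
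It permits exponentially many modes and exponentially large Poincar\'e constants.
Only Propositions~\ref{prop:dimfree} and~\ref{prop:reg} use the next assumption. It holds, for instance, for the Lorenz drift after a shift of the origin.

\begin{assumption}[Confinement]\label{a:conf}
For all $x$, $x\cdot f(x)\le\Lambda$ and $\nabla\cdot f(x)\ge-\Lambda$.
\end{assumption}

\paragraph{Computation.}
An \emph{operation} is an arithmetic step on real numbers, a draw of a uniform or Gaussian variable, a draw from some $q_t$, or an evaluation of $f$, $\sigma$, $\ell_n$, $\log p_0$, $\log q$ or one of their first or second partial derivatives.
Given $q$, we want the best likelihood bound and path law that it supports, in a number of operations polynomial in $\Lambda$.

\section{Background}

\subsection{Variational inference on path space}

For any path law $\bbQ$ with marginals $\bbQ_t$, the negative evidence lower bound (ELBO) is
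\begin{equation}\label{eq:elbo}
\cL(\bbQ)=\sum_{n=1}^N\E_{\bbQ_{t_n}}\ell_n+\KL{\bbQ}{\bbP}=-\log p(y)+\KL{\bbQ}{\bbQ^\star}.
\end{equation}
For a diffusion with drift $f+\Sigma u$ and marginals $q$, Girsanov's theorem gives
$\KL{\bbQ}{\bbP}=\KL{q_0}{p_0}+\frac12\int_0^T\E_{q_t}|u_t|_\Sigma^2\,dt$.
The posterior has $u_t=\nabla\log h_t$, where $h_t(x)=\E_\bbP[\exp\{-\sum_{t_n>t}\ell_n(x(t_n))\}\mid x(t)=x]$ is the backward message.

\subsection{The Helmholtz objective}

Given marginals $q$ and a control $u$, define the Fokker--Planck residuals
\begin{equation}\label{eq:resid}
g_t=\frac{\partial_tq_t-\cG^\dagger q_t}{q_t},\qquad
e_t=\frac{\partial_tq_t-\cG_{f+\Sigma u}^\dagger q_t}{q_t}=g_t+\frac{\nabla\cdot(q_t\Sigma u_t)}{q_t}.
\end{equation}
The drift $f+\Sigma u$ is compatible with $q$ when $e=0$.
Let $f_q$ be a compatible drift of finite energy and let $r=f-f_q$.
Helmholtz-SDE adds to $f_q$ the $q$-divergence-free part of $r$ \cite{smith}.
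What remains of $r$ is its projection onto the closure of $\{\Sigma\nabla\varphi:\varphi\in C_c^\infty\}$.
Since $\E_{q_t}[g_t\varphi]=-\E_{q_t}[r\cdot\nabla\varphi]$, the optimal cost at time $t$ equals
\begin{equation}\label{eq:a0}
a_0(t)=\sup_{\varphi\in C_c^\infty}\E_{q_t}\big[g_t\varphi-\tfrac12|\nabla\varphi|_\Sigma^2\big].
\end{equation}
This is the Dawson--G\"artner form of the action \cite{dawson}.
The \emph{exact Helmholtz objective} is $\cF_0(q)=\sum_n\E_{q_{t_n}}\ell_n+\KL{q_0}{p_0}+\int_0^Ta_0(t)\,dt$.

\section{Relaxing the Helmholtz objective}

We first show why $\cF_0$ cannot serve for general marginals (Section~\ref{sec:hard}).
We then relax it (Section~\ref{sec:relax}), state the main guarantee (Section~\ref{sec:main}), and apply it to the posterior (Section~\ref{sec:post}).
Section~\ref{sec:nochain} gives two variants that need no auxiliary chain.

\subsection{Exact matching is hard and unstable}\label{sec:hard}

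\begin{theorem}[Hardness of the exact objective]\label{thm:hard}
There is a polynomial-time map from 3-CNF formulas to pairs of a model and marginals $q$ with the following properties.
Assumptions~\ref{a:model} and~\ref{a:marg} hold with $d=2$ and $\Lambda$ polynomial in $K$. There are no observations, $T=1$ and $\Sigma=I$.
The marginals are given by one autoregressive flow and have an explicit compatible drift. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item $\cF_0(q)\le0.01$ if the formula is satisfiable, and $\cF_0(q)\ge0.49$ otherwise;
\item in both cases $\sup_t\TV(q_t,q_t^\star)\le2^{-K/3}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.}
The flow concentrates on a tube of exponential length, and the prior drifts along this tube. See Appendix~\ref{app:hard}.\hfill$\square$

\medskip
Approximating $\cF_0$ within $0.2$ is therefore NP-hard.
Since $\log p(y)=0$ here, the unsatisfiable instances also show that exponentially accurate marginals can leave a gap of $0.49$ nats after the full Helmholtz correction.

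\subsection{A birth--death relaxation}\label{sec:relax}

For $\lambda>0$ define
\begin{gather}
\cD_t(\varphi)=\E_{q_t}\Big[g_t\varphi-\tfrac12|\nabla\varphi|_\Sigma^2-\tfrac\lambda2\varphi^2\Big],\qquad
a_\lambda(t)=\sup_{\varphi\in C_c^\infty}\cD_t(\varphi),\label{eq:alam}\\
\cF_\lambda(q)=\sum_{n=1}^N\E_{q_{t_n}}\ell_n+\KL{q_0}{p_0}+A_\lambda(q),\qquad A_\lambda(q)=\int_0^Ta_\lambda(t)\,dt.\label{eq:F}
\end{gather}
No compatible drift is needed.
Because $q_tg_t$ is linear in $q$, the objective $\cF_\lambda$ is convex in $q$. It increases to $\cF_0$ as $\lambda\downarrow0$.
For smooth $u$ and $\varphi$ that grow polynomially together with their first derivatives, integration by parts gives $\E_{q_t}[g_t\varphi]=\E_{q_t}[e_t\varphi+u_t^\top\Sigma\nabla\varphi]$. Hence
\begin{equation}\label{eq:dual}
\E_{q_t}\Big[\tfrac12|u_t|_\Sigma^2+\tfrac1{2\lambda}e_t^2\Big]-\cD_t(\varphi)
=\E_{q_t}\Big[\tfrac12|u_t-\nabla\varphi|_\Sigma^2+\tfrac1{2\lambda}(e_t-\lambda\varphi)^2\Big]\ge0 .
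\end{equation}
Thus the constraint $e=0$ is replaced by a penalty on the birth--death rate $e$, as in the Wasserstein--Fisher--Rao action \cite{chizat,liero}.

The maximizer $\psi_t^\lambda$ of $\cD_t$ in the Sobolev space $H^1(q_t)$ solves the resolvent equation
\begin{equation}\label{eq:resolvent}
(\lambda-\cA_t)\psi_t^\lambda=g_t,\qquad \cA_t=\Sigma:\nabla^2+\beta_t\cdot\nabla,\qquad\beta_t=\Sigma\nabla\log q_t+\nabla\cdot\Sigma .
\end{equation}
The operator $\cA_t$ generates a Langevin diffusion with invariant density $q_t$.
The resolvent runs this diffusion only for a time of order $1/\lambda$, so it discards the slow modes.
The next result explains why the posterior can do without them.

\begin{proposition}[Slow modes carry little posterior drift]\label{prop:dimfree}
Under \ref{a:model}--\ref{a:conf}, for every $\lambda>0$,
\[
\cF_\lambda(q)\ge-\log p(y)-\frac\lambda2\int_0^T\Var_{q_t}(\log h_t)\,dt .
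\]
At $q=q^\star$, we also have $\E_{q_t^\star}|\nabla\psi_t^\lambda-\nabla\log h_t|_\Sigma^2\le\frac\lambda4\Var_{q^\star_t}(\log h_t)$.
\end{proposition}
\noindent\emph{Proof.}
Use $\log h_t$ as a test function. See Appendix~\ref{app:dimfree}.\hfill$\square$

\medskip
Neither inequality involves the dimension or a spectral gap.
The main theorem goes further and needs no information about $h_t$.

\subsection{A valid, near-optimal and tractable bound}\label{sec:main}

Algorithm~\ref{alg} estimates $\cF_\lambda$ by multiplying the residuals at the two ends of a short chain.
The chain does not move in physical time.
Here $\chi(x)=\chi_0(|x|^2/R^2)$, where $\chi_0$ is a fixed, explicit smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.
We write $\cW_1$ for the Wasserstein distance of order one.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{One sample of the relaxed Helmholtz objective}\label{alg}
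\KwIn{model; marginals $q$; relaxation $\lambda$; step size $\eta$; cutoff radius $R$}
Draw $n$ uniformly and $x\sim q_{t_n}$; set $\widehat\cL_{\rm rec}=N\ell_n(x)$ (zero if $N=0$)\;
Draw $x\sim q_0$; set $\widehat\cL_{\rm init}=\log q_0(x)-\log p_0(x)$\;
Draw $t\sim\mathrm{Unif}[0,T]$, $z_0\sim q_t$, and $J\ge0$ with $\Pr(J=j)=\lambda\eta(1+\lambda\eta)^{-j-1}$\;
\For{$j=0,\dots,J-1$}{
$z_{j+1}=z_j+\eta\,(\chi\beta_t)(z_j)+\sqrt{2\eta}\,\sigma(z_j)\xi_j$, with $\xi_j\sim\mathcal N(0,I)$\;}
\Return $\widehat\cL_{\rm rec}+\widehat\cL_{\rm init}+\frac{T}{2\lambda}\,(\chi g_t)(z_0)\,(\chi g_t)(z_J)$
\end{algorithm}

\begin{theorem}[Main guarantee]\label{thm:main}
There is $C=C(d)$ such that, under \ref{a:model} and \ref{a:marg}, the following hold for all $\delta\in(0,1)$ and $0<\lambda\le\delta^6\Lambda^{-C}$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Validity.} There is a path law $\bbQ$ with
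\[
\cL(\bbQ)\le\cF_\lambda(q)+\delta T,\qquad
\frac1T\int_0^T\TV(\bbQ_t,q_t)\,dt\le\delta\Big(1+\sqrt{A_\lambda(q)/T}\Big).
\]
In particular, $-\log p(y)\le\cF_\lambda(q)+\delta T$.
\item \emph{Near-optimality.} Every path law $\bbQ'$ with $\sup_t\cW_1(\bbQ'_t,q_t)\le(\lambda/\Lambda)^C$ satisfies
\[
\cF_\lambda(q)\le\cL(\bbQ')+\delta T .
\]
If $\bbQ'$ has marginals exactly $q$, then $\cF_\lambda(q)\le\cL(\bbQ')$.
\item \emph{Cost.} For suitable $\eta$ and $R$, an average $\widehat\cF$ of runs of Algorithm~\ref{alg} satisfies $\E(\widehat\cF-\cF_\lambda(q))^2\le\delta^2T^2$ and uses at most $(\Lambda/\lambda)^C$ operations in expectation.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.}
For (i), a path follows the resolvent control until the death term removes it, then follows a safe drift, and is periodically steered back to $q$.
For (ii), the resolvent potential gives a dual certificate that is Lipschitz in the marginals.
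Parts (ii) and (iii) rest on derivative bounds that are polynomial in the dimension. See Appendix~\ref{app:main}.\hfill$\square$

\medskip
The competitor $\bbQ'$ in (ii) need not be smooth or Markov.
It can be the output of any simulation-based method.
A family that approximates the marginals of that output, in the sense of (ii), therefore matches its ELBO up to $2\delta$ per unit time without representing its drift.

\subsection{Recovering the posterior from its marginals}\label{sec:post}

Choosing $\bbQ'=\bbQ^\star$ leads to the reduction announced in the introduction.

\begin{theorem}[Marginals suffice]\label{thm:sample}
There is $C=C(d)$ with the following property.
Assume \ref{a:model} and \ref{a:marg}, let $\delta\in(0,1)$, and suppose that
\[
\sup_{0\le t\le T}\cW_1(q_t,q_t^\star)\le\big(\delta/(\Lambda T)\big)^C .
\]
Then, with at most $(\Lambda T/\delta)^C$ operations in expectation, one can
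\begin{enumerate}[label=(\roman*),nosep]
\item estimate $\log p(y)$ with root mean square error at most $\delta$;
\item sample a polygonal path $\widehat x$ that can be coupled with $x\sim\bbQ^\star$ so that
$\Pr\big(\sup_t|\widehat x(t)-x(t)|>\delta\big)\le\delta$.
\end{enumerate}
The sampler never evaluates the likelihood terms $\ell_n$.
\end{theorem}
\noindent\emph{Proof.}
Apply Theorem~\ref{thm:main} with accuracy of order $\delta^2/T$, and discretize the resulting diffusion. See Appendix~\ref{app:sample}.\hfill$\square$

\medskip
The accuracy required of $q$ depends on its own regularity bound $\Lambda$.
The two requirements are compatible, because the true marginals are themselves regular.

\begin{proposition}[Regularity of the posterior]\label{prop:reg}
Under \ref{a:model} and \ref{a:conf}, the marginals $q^\star$ satisfy \ref{a:marg} with $(\Lambda,d)$ replaced by $((\Lambda T)^C,C)$.
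\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:reg}.\hfill$\square$

\medskip
Under \ref{a:model} and \ref{a:conf}, take $\lambda=(\delta/(\Lambda T))^{C'}$ with $C'=C'(d)$ large.
By Theorem~\ref{thm:main}, the infimum of $\cF_\lambda$ over the regularity class of Proposition~\ref{prop:reg} is then within $\delta$ of $-\log p(y)$.
So a convex objective of the marginals, estimable in polynomial time, closes the approximation gap for nonlinear models with state-dependent noise.

\subsection{Two variants without an auxiliary chain}\label{sec:nochain}

\paragraph{Learned controls.}
Let $u$ be any control as in \eqref{eq:dual}, whether or not it is compatible with $q$.
By \eqref{eq:dual}, the bound in Theorem~\ref{thm:main}(i) remains valid when $a_\lambda(t)$ is replaced by $\E_{q_t}[\frac12|u_t|^2_\Sigma+e_t^2/(2\lambda)]$.
This expression is estimated from a single state at a single time. Its tightness now depends on $u$.

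\paragraph{Gaussian marginals.}
In the setting of \cite{smith}, no relaxation or Hermite truncation is needed.
At a fixed time, an affine change of coordinates makes $\Sigma=I$ and $q_t=\mathcal N(0,\mathrm{diag}(1/\mu_i))$.

\begin{proposition}[Two-point formula]\label{prop:gauss}
In these coordinates, let $r=f-f_q$ be $C^1$, with $r$ and $\nabla r$ of polynomial growth, and set $\Omega_{ij}=\partial_ir_j-\partial_jr_i$.
Let $z,z'\sim q_t$ be independent, and let $z^s_i=e^{-\mu_is}z_i+\sqrt{1-e^{-2\mu_is}}\,z_i'$. Then
\[
a_0(t)=\frac12\E|r(z)|^2-\frac12\sum_{i<j}\int_0^\infty e^{-(\mu_i+\mu_j)s}\,\E\big[\Omega_{ij}(z)\Omega_{ij}(z^s)\big]\,ds .
\]
\end{proposition}
\noindent\emph{Proof.} This is a Gaussian Hodge identity. See Appendix~\ref{app:gauss}.\hfill$\square$

\medskip
Drawing $s$ from the exponential law of rate $2\min_i\mu_i$ gives an unbiased estimate of the untruncated objective from two Jacobians.

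\section{Related Work}

\paragraph{Marginal-based variational inference.}
Helmholtz-SDE \cite{smith} is our starting point. It poses the optimization over path laws and gives the Langevin formula for its solution.
Gauge Matching \cite{bartosh26} learns the divergence-free field for Gaussian marginals and allows state-dependent noise.
Hua et al.\ \cite{hua} build compatible drifts for autoregressive densities and learn a divergence-free addition.
Theorem~\ref{thm:hard} shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure can approximate the optimal value for all flow marginals.
For finite-state chains, Migliorini and Smyth \cite{migliorini} prove convexity in the marginals and bound the gap by the errors of the marginals and of their time derivatives.
Their constant depends on the posterior, and their exact method enumerates the states.
We know of no earlier guarantee that is polynomial in the dimension for general smooth marginals.

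\paragraph{Relaxed transport and resolvents.}
The form of \eqref{eq:alam} is known from unbalanced transport \cite{chizat,liero} and from action matching \cite{neklyudov}.
Replacing a Poisson equation by a resolvent equation is the classical device of Kipnis and Varadhan \cite{kipnis}.
Albergo and Vanden-Eijnden \cite{albergo} bound the error in the final marginal of a sampler by a Fokker--Planck residual.
Score-based samplers also avoid isoperimetry by using a whole curve of marginals \cite{chen}, but there the drift is an explicit function of the scores.
Our contribution is the comparison of the relaxed objective with the ELBOs of true path laws, its polynomial cost, and its separation from the exact objective.

\paragraph{Techniques.}
We use Bernstein's method for derivative estimates \cite{lsu}, with an auxiliary function of the kind used by Shi \cite{shi}.
The steering arguments are couplings by change of measure \cite{hairer,wang}.
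Bounding discretization error through the solution of an elliptic equation follows \cite{mattingly}.
Proposition~\ref{prop:gauss} is an instance of the Gaussian Hodge theory of \cite{shigekawa}.

\section{Discussion}

For smooth elliptic latent SDEs, regular and accurate one-time marginals determine the path posterior in a computationally efficient way.
Matching general marginals exactly is intractable, but the part of the problem responsible for this is not needed for inference.

Several limitations remain.
Our exponents are large and unoptimized, and we report no experiments.
Algorithm~\ref{alg} avoids integration over the horizon, but it does run an auxiliary chain.
Its cost is independent of $T$ for fixed $\Lambda$, whereas our regularity bound for the exact posterior grows polynomially in $T$.
Degenerate noise is not covered.
Finally, we bound the cost of evaluating the objective, and say nothing about the cost of optimizing it or the size of a network that represents good marginals.

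\appendix
\section*{Appendix}
\begin{itemize}[nosep,label={}]
\item Appendix~\ref{app:prelim}: Preliminaries
\item Appendix~\ref{app:main}: Guarantees for the relaxed objective (Theorems~\ref{thm:main} and~\ref{thm:sample})
\item Appendix~\ref{app:posterior}: The exact posterior (Propositions~\ref{prop:dimfree} and~\ref{prop:reg})
\item Appendix~\ref{app:hard}: Hardness of exact matching (Theorem~\ref{thm:hard})
\item Appendix~\ref{app:gauss}: Gaussian marginals (Proposition~\ref{prop:gauss})
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the norm of $L^2(q_t)$ and $e^\pm=\max(\pm e,0)$.
A \emph{piece} is a closed interval between consecutive points of $\{0,t_1,\dots,t_N,T\}$.
Adding a constant to $\ell_n$ shifts $\cL$, $\cF_\lambda$ and $-\log p(y)$ equally, so after doubling $\Lambda$ we assume $\ell_n\ge0$.
The tail bound in \ref{a:marg} justifies integration by parts against functions of polynomial growth.
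By a cutoff, it also lets us use in \eqref{eq:a0} and \eqref{eq:alam} any smooth $\varphi$ for which $\varphi$ and $\nabla\varphi$ grow polynomially.

\section{Preliminaries}\label{app:prelim}

\subsection{Entropy of a controlled process}

Let $dX=\alpha_t\,dt+\sigma(X)\,dW$ with $X_0\sim q_0$, where $\alpha$ is progressively measurable in a filtration for which $W$ is a Brownian motion. Then
\begin{equation}\label{eq:girsanov}
\KL{\Law(X)}{\bbP}\le\KL{q_0}{p_0}+\frac12\E\int_0^T|\alpha_t-f(X_t)|^2_{\Sigma(X_t)^{-1}}\,dt .
\end{equation}
To see this standard bound, switch the drift to $f$ once the integral reaches $k$. Apply Girsanov's theorem and the data processing inequality, and let $k\to\infty$ using lower semicontinuity.

Let $V(x)=(1+|x|^2)^d$. Under \ref{a:model},
\begin{equation}\label{eq:V}
|f|^2+|x|^2+\ell_n\le\Lambda^CV,\qquad\cG_{-x}V\le-V+\Lambda^C .
\end{equation}
Applying \eqref{eq:elbo} and \eqref{eq:girsanov} to the diffusion with drift $-x$ and initial law $p_0$ gives
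\begin{equation}\label{eq:evidence}
0\le-\log p(y)\le\Lambda^CT .
\end{equation}

\subsection{Derivative bounds that are polynomial in the dimension}

\begin{lemma}\label{lem:bern}
Let $k\ge1$, $\theta\in\{0,1\}$, $\lambda\in[0,1]$ and $B\ge\max(K,2)$.
Let $w$ be continuous on $\{|x|\le1\}\times[0,T]$ and smooth on each of finitely many closed time slabs covering this set, where it solves
\[
\partial_tw=a:\nabla^2w+\theta\,\nabla w^\top a\nabla w+\beta\cdot\nabla w-\lambda w+c .
\]
Suppose that $a\succeq I/B$, that $|w|\le B$, and that $a,\beta,c$ and their spatial derivatives up to order $k$ are bounded by $B$.
Suppose also that either $w$ is independent of $t$, or the derivatives of $w(\cdot,0)$ up to order $k$ are bounded by $B$.
Then the spatial derivatives of $w$ up to order $k$ at $x=0$ are bounded by $B^{C(k)}$ for all $t$.
\end{lemma}

\begin{proof}
Let $P$ denote quantities of the form $B^{C(k)}$, and let $N_j=|\nabla^jw|$ be the Frobenius norm. Define
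\[
\cM=a:\nabla^2+(\beta+2\theta a\nabla w)\cdot\nabla-\partial_t .
\]
Fix $1\le j\le k$. We assume $N_0,\dots,N_{j-1}\le P$ on the ball of radius $\varrho=2^{1-j}$ and prove $N_j\le P$ on the ball of radius $\varrho/2$.

Differentiating the equation $j$ times gives $|\cM\nabla^jw|\le P(N_{j+1}+N_j^2+1)$. By Young's inequality,
\begin{equation}\label{eq:bochner}
\cM N_j^2\ge N_{j+1}^2/B-P(N_j^3+1).
\end{equation}
Let $v=N_{j-1}^2$ if $j\ge2$. If $j=1$, let $v=w^2$ when $\theta=0$ and $v=w$ when $\theta=1$. In every case
\[
|v|\le P,\qquad|\nabla v|\le PN_j,\qquad\cM v\ge N_j^2/B-P .
\]
For $j\ge2$ the last bound is \eqref{eq:bochner} at level $j-1$. For $j=1$ it follows from $\cM w=\theta\nabla w^\top a\nabla w+\lambda w-c$.

Put $G=(A+v)N_j^2$ for a constant $A\ge2\sup|v|+2$. Then
\[
\cM G\ge\frac{A}{2B}N_{j+1}^2+\frac{N_j^4}B-PN_j^2N_{j+1}-AP(N_j^3+1),
\]
with $P$ independent of $A$.
If $A$ is a large power of $B$, the mixed term is absorbed by the first term and half of the second.
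Hence $\cM G\ge G^2/P-P$ for a new $P$.

Let $\zeta=\varrho^2-|x|^2$ and consider a positive maximum of $H=\zeta^2G$ on $\{|x|\le\varrho\}\times[0,T]$.
If it occurs at $t=0$ and the initial bounds hold, then $H\le P$.
Otherwise $\cM H\le0$ and $\nabla G=-2G\nabla\zeta/\zeta$ at that point, where we use the left time derivative.
The drift of $\cM$ is bounded by $P(1+\sqrt G)$, so
\[
0\ge\zeta^2(G^2/P-P)-PG(1+\zeta\sqrt G).
\]
Multiplying by $\zeta^2$ gives $H^2\le P(1+H+H^{3/2})$, and so $H\le P$. This completes the induction.
\end{proof}

\subsection{Diffusions with a Fokker--Planck residual}

\begin{lemma}\label{lem:kill}
Let $q$ satisfy \ref{a:marg}. Let $b$ be a drift that is smooth on each of finitely many closed time intervals and whose SDE does not explode.
Define $e$ by $\partial_tq=\cG_b^\dagger q+qe$.
Start $dY=b\,dt+\sigma\,dW$ from $Y_s\sim q_s$, and let $\tau$ be the first ring of a clock of rate $e_t^-(Y_t)$. Then, for $t\ge s$,
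\[
\Pr(Y_t\in dx,\ \tau>t)\le q_t(x)\,dx .
\]
Consequently $\E[G(Y_\tau);\tau\le t]\le\int_s^t\E_{q_r}[G|e_r|]\,dr$ for every $G\ge0$.
However $Y$ is continued after $\tau$, we have $\TV(\Law(Y_t),q_t)\le\Pr(\tau\le t)\le\int_s^t\|e_r\|\,dr$.
\end{lemma}

\begin{proof}
Take $0\le\varphi\in C_c^\infty$ and an open ball $O$ containing its support.
Let $v\ge0$ solve $\partial_rv+\cG_bv-e^-v=0$ in $O$ for $s\le r\le t$, with $v_t=\varphi$ and zero boundary values.
By Green's formula, with outer normal $\nu$,
\[
\frac d{dr}\int_Oq_rv_r=\int_Oq_re_r^+v_r-\frac12\int_{\partial O}q_r\,\nu^\top\Sigma\nabla v_r\ge0,
\]
because $\nabla v=-|\nabla v|\nu$ on $\partial O$.
Thus $\int_O q_sv_s\le\E_{q_t}\varphi$.
By the Feynman--Kac formula, the left side is the expectation of $\varphi(Y_t)$ on the event that $\tau>t$ and $Y$ stays in $O$.
Letting $O\uparrow\R^K$ proves the first claim.
The second follows from $\E[G(Y_\tau);\tau\le t]=\int_s^t\E[(Ge_r^-)(Y_r);\tau>r]\,dr$.
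For the third, both $\Law(Y_t)$ and $q_t$ dominate the same measure of mass $\Pr(\tau>t)$.
\end{proof}

\section{Guarantees for the relaxed objective}\label{app:main}

Assumptions~\ref{a:model} and~\ref{a:marg} are in force throughout this appendix.

\subsection{A truncated resolvent potential}

Let $0<\gamma\le\lambda\le1$, $M=\Lambda/\gamma$ and $R=M^{C_1}$, where $C_1=C_1(d)$ is fixed below.
For each $t$, let $\psi_t$ be the bounded solution of
\begin{equation}\label{eq:trunc}
\lambda\psi_t-\Sigma:\nabla^2\psi_t-\chi\beta_t\cdot\nabla\psi_t=\chi g_t .
\end{equation}
Define
\[
\varphi_t=\chi\psi_t,\qquad b_t=\chi f+\Sigma\nabla\psi_t,\qquad u_t=\Sigma^{-1}(b_t-f),
\]
and let $e_t$ be the residual \eqref{eq:resid} of $u_t$.

\begin{lemma}\label{lem:pot}
For $C_1$ large enough, the following hold on each piece.
\begin{enumerate}[label=(\alph*),nosep]
\item $\psi$ is smooth, and $\nabla^j\psi$ for $0\le j\le3$, $\partial_t\psi$ and $\nabla\partial_t\psi$ are bounded by $M^C$.
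\item $\E_{q_t}[\frac12|u_t|_\Sigma^2+\frac1{2\lambda}e_t^2]-\gamma\le\cD_t(\varphi_t)\le a_\lambda(t)\le\cD_t(\varphi_t)+\gamma$.
\item $|a_\lambda(t)-\frac12\E_{q_t}[\chi g_t\psi_t]|\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $C_1$.
The coefficients and the source of \eqref{eq:trunc}, their first time derivatives, and the spatial derivatives of all of these up to order $3$ are bounded by $(MR)^C$.
The resolvent of the associated diffusion provides a bounded classical solution.
By the maximum principle, a bounded solution with source $c$ is bounded by $\sup|c|/\lambda$.
Lemma~\ref{lem:bern}, applied on every unit ball, then bounds $\nabla^j\psi$, $j\le3$, by $(MR)^C$.

Applying the same two estimates to difference quotients in $t$ shows that $\partial_t\psi$ exists and solves \eqref{eq:trunc} with source $\chi\partial_tg+\chi\partial_t\beta\cdot\nabla\psi$.
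Hence $\partial_t\psi$ and $\nabla\partial_t\psi$ are bounded by $(MR)^C$.
Iterating, with local elliptic regularity, gives smoothness. This proves (a) once $C_1$ is fixed.

Suppose that $G$ vanishes on $\{|x|<R\}$ and that $|G|\le(MR)^C(1+|x|)^C$. The exponential moment gives
\begin{equation}\label{eq:tail}
\E_{q_t}|G|\le(MR)^{C'}e^{-R/(2\Lambda)}\le\gamma
\end{equation}
if $C_1$ is large, and the same holds under $p_0$.
We use \eqref{eq:tail} for finitely many values of $C$, and fix $C_1$ accordingly.

On $\{|x|<R\}$ we have $u=\nabla\varphi$ and $e=g+\cA_t\psi=\lambda\varphi$.
So the right side of \eqref{eq:dual} is at most $\gamma$.
Also, \eqref{eq:dual} for arbitrary test functions gives $a_\lambda(t)\le\E_{q_t}[\frac12|u_t|^2_\Sigma+\frac1{2\lambda}e_t^2]$. These two facts prove (b).
Finally,
\[
\cD_t(\varphi)-\tfrac12\E_{q_t}[g\varphi]=\tfrac12\E_{q_t}\big[(e-\lambda\varphi)\varphi+(u-\nabla\varphi)^\top\Sigma\nabla\varphi\big].
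\]
This is at most $\gamma$ in absolute value by \eqref{eq:tail}, which proves (c).
\end{proof}

Unless stated otherwise we take $\gamma=\lambda$. Then (b) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:eint}
\int_0^T\|e_t\|\,dt\le\sqrt{2\lambda T\,(A_\lambda(q)+T)} .
\end{equation}

\subsection{Validity: proof of Theorem~\ref{thm:main}(i)}\label{app:valid}

In this subsection $P$ denotes quantities $\Lambda^C$ that are independent of $\lambda$, $\delta$ and $T$.
The supremum of the control grows as $\lambda\to0$, so closeness of marginals alone would not bound its cost.
We therefore apply the control only to a part of the process whose density is below $q$.

\paragraph{Step 1: A process with restarts.}
Let $\omega=\delta\Lambda^{-C_2}$, with $C_2$ chosen at the end, and assume $\lambda\le\omega^6$.
Divide $[0,T]$ into blocks $I_j=[j\omega^{-2},(j+1)\omega^{-2})\cap[0,T]$, $j\ge0$.
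For $j\ge1$, call the first $\omega$ time units of $I_j$ a \emph{window}. There are at most $\omega^2T$ windows.

Let $\tilde b=b$ outside the windows and $\tilde b=0$ inside them, and let $\tilde e$ be the residual of $\tilde b$.
Then $\tilde e=e$ outside the windows, and $\|\tilde e_t\|\le P$ inside them.
With $E_j=\int_{I_j}\|\tilde e_t\|\,dt$, this gives
\begin{equation}\label{eq:sumE}
\sum_jE_j\le P\omega^3T+\int_0^T\|e_t\|\,dt .
\end{equation}
At the start $s$ of each block, draw a fresh $Y_s\sim q_s$ and a fresh clock.
Let $Y$ have diffusion coefficient $\sigma$ and drift $\tilde b$ until the time $\tau$ of Lemma~\ref{lem:kill}, and drift $-Y$ from $\tau$ to the end of the block.
Lemma~\ref{lem:kill}, the bound \eqref{eq:V} and $\|V\|\le P$ give, for $t$ in the closure of $I_j$ and before the next restart,
\begin{equation}\label{eq:moments}
\E[V(Y_t);\tau\le t]\le P\,\E[V(Y_\tau);\tau\le t]\le PE_j,\qquad\E V(Y_t)\le P(1+E_j).
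\end{equation}

\paragraph{Step 2: Removing the jumps.}
Set $X=Y$ outside the windows.
In the window that starts at time $s$, set $X=Y+D$, where $D_s=Y_{s-}-Y_s$ and
\[
dD=-\Big(\kappa+\frac1{s+\omega-t}\Big)D\,dt+\big(\sigma(Y+D)-\sigma(Y)\big)\,dW .
\]
Here $W$ is the Brownian motion that drives $Y$.
The rescaled process $\tilde D=\omega D/(s+\omega-t)$ solves $d\tilde D=-\kappa\tilde D\,dt+\Gamma_t(\tilde D)\,dW$, where $\Gamma_t$ is $P$-Lipschitz and $\Gamma_t(0)=0$.
It therefore exists up to the end of the window, and $D$ vanishes there.
Thus $X$ is a continuous It\^o process with diffusion coefficient $\sigma(X)$ and $X_0\sim q_0$. Let $\bbQ=\Law(X)$.

If $\kappa$ is a large power of $\Lambda$, It\^o's formula shows that $\E|\tilde D_t|^{2d}$ is nonincreasing.
By \eqref{eq:moments}, $\E V(\tilde D_t)\le P(1+E_{j-1})$ in the window of $I_j$. Also $|D|\le|\tilde D|$.

\paragraph{Step 3: The cost.}
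We bound $\cL(\bbQ)$ by \eqref{eq:girsanov}, and split the running cost and the likelihood terms into three parts.
\begin{itemize}
\item Outside the windows and before $\tau$, the density of $X_t$ is at most $q_t$. All costs are nonnegative, so this part is at most $\sum_n\E_{q_{t_n}}\ell_n+\frac12\int_0^T\E_{q_t}|u_t|_\Sigma^2\,dt$.
\item Outside the windows and after $\tau$, the running cost and each $\ell_n$ are at most $PV(Y)$. A block contains at most $2\Lambda\omega^{-2}$ observations. By \eqref{eq:moments}, block $I_j$ contributes at most $P\omega^{-2}E_j$.
\item In a window, the drift of $X$ is that of $Y$ minus $\kappa D+\tilde D/\omega$. The running cost is at most $P\omega^{-2}(V(Y)+V(\tilde D))$. Each of the at most $\Lambda$ likelihood terms is at most $P(V(Y)+V(\tilde D))$. So the window of $I_j$ contributes at most $P\omega^{-1}(1+E_{j-1}+E_j)$.
\end{itemize}
Summing and using \eqref{eq:sumE},
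\[
\cL(\bbQ)\le\sum_n\E_{q_{t_n}}\ell_n+\KL{q_0}{p_0}+\int_0^T\Big(\tfrac12\E_{q_t}|u_t|_\Sigma^2+P\omega^{-2}\|e_t\|\Big)dt+P\omega T .
\]
Now $P\omega^{-2}\|e_t\|\le\|e_t\|^2/(2\lambda)+P^2\lambda\omega^{-4}/2$, and $\lambda\le\omega^6$.
Lemma~\ref{lem:pot}(b) yields $\cL(\bbQ)\le\cF_\lambda(q)+P\omega T$.

\paragraph{Step 4: The marginals.}
For $t\in I_j$ outside the window, Lemma~\ref{lem:kill} gives $\TV(\bbQ_t,q_t)\le E_j$.
By \eqref{eq:sumE} and \eqref{eq:eint},
\[
\int_0^T\TV(\bbQ_t,q_t)\,dt\le\omega^3T+\omega^{-2}\sum_jE_j\le P\omega T+\omega\sqrt{2T(A_\lambda(q)+T)} .
\]
Both claims follow when $C_2$ is large.\hfill$\square$

\subsection{Near-optimality: proof of Theorem~\ref{thm:main}(ii)}

Let $\varepsilon=\sup_t\cW_1(\bbQ_t',q_t)$ and $\varphi_{\rm in}=\chi\log(q_0/p_0)$, and allow any $\gamma\le\lambda$.
Define the bounded path functional
\[
\Xi=\varphi_{\rm in}(x(0))+\sum_{\text{pieces }[s,s']}\Big\{\varphi_{s'}(x(s'))-\varphi_s(x(s))-\int_s^{s'}\big(\partial_t\varphi_t+\cG\varphi_t+\tfrac12|\nabla\varphi_t|^2_\Sigma\big)(x(t))\,dt\Big\},
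\]
where the endpoint values of $\varphi$ are taken from within the piece.
Under $\bbP$, It\^o's formula identifies the sum with $\int\nabla\varphi^\top\sigma\,dW-\frac12\int|\nabla\varphi|^2_\Sigma\,dt$, whose exponential is a martingale.
By convexity of the exponential and \eqref{eq:tail},
\[
\E_\bbP e^\Xi=\E_{p_0}e^{\varphi_{\rm in}}\le\E_{p_0}[\chi q_0/p_0+1-\chi]\le1+\gamma .
\]
The Donsker--Varadhan inequality $\KL{\bbQ'}{\bbP}\ge\E_{\bbQ'}\Xi-\log\E_\bbP e^\Xi$ and $\ell_n\ge0$ give
\[
\cL(\bbQ')\ge\E_{\bbQ'}\Xi+\sum_n\E_{\bbQ'_{t_n}}[\chi\ell_n]-\gamma .
\]
The right side depends on $\bbQ'$ only through its one-time marginals.
Every function integrated against a marginal is supported in $\{|x|\le2R\}$ and is $M^C$-Lipschitz, by Lemma~\ref{lem:pot}(a).
Since $N\le2\Lambda T$, replacing $\bbQ'_t$ by $q_t$ changes the right side by at most $M^C\varepsilon T$.

On each piece, $\frac d{dt}\E_{q_t}\varphi_t=\E_{q_t}[\partial_t\varphi_t+\cG\varphi_t+g_t\varphi_t]$.
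After the replacement, $\E_{\bbQ'}\Xi$ therefore becomes
\[
\E_{q_0}\varphi_{\rm in}+\int_0^T\E_{q_t}\big[g_t\varphi_t-\tfrac12|\nabla\varphi_t|^2_\Sigma\big]dt\ge\E_{q_0}\varphi_{\rm in}+A_\lambda(q)-\gamma T,
\]
where we used Lemma~\ref{lem:pot}(b).
By \eqref{eq:tail}, removing $\chi$ from $\varphi_{\rm in}$ or from one $\chi\ell_n$ costs at most $\gamma$. Altogether,
\[
\cL(\bbQ')\ge\cF_\lambda(q)-(N+T+2)\gamma-M^C\varepsilon T .
\]
Taking $\gamma=\lambda$ proves the first claim. If $\varepsilon=0$, let $\gamma\to0$ to obtain the second.\hfill$\square$

\subsection{Cost: proof of Theorem~\ref{thm:main}(iii)}\label{app:cost}

Fix $t$ and let $(z_j)$ be the chain of Algorithm~\ref{alg}, with $\eta\le1$.
Taylor's formula, Lemma~\ref{lem:pot}(a) and \eqref{eq:trunc} give, uniformly in $z_j$,
\[
\E[\psi_t(z_{j+1})\mid z_j]=(1+\lambda\eta)\psi_t(z_j)-\eta(\chi g_t)(z_j)+O(M^C\eta^{3/2}).
\]
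Multiply by $(1+\lambda\eta)^{-j-1}$, take expectations and sum over $j$. Since $\psi_t$ is bounded, the sum telescopes to
\begin{equation}\label{eq:mc}
\big|\psi_t(x)-\lambda^{-1}\E[(\chi g_t)(z_J)\mid z_0=x]\big|\le M^C\sqrt\eta\qquad\text{for all }x .
\end{equation}
By Lemma~\ref{lem:pot}(c), one run of Algorithm~\ref{alg} has bias at most $(2\lambda+M^C\sqrt\eta)T$.
Its second moment is at most $M^CT^2$, because $|\chi g|\le M^C$ and $N\le2\Lambda T$.
Its expected cost is at most $\Lambda^C/(\lambda\eta)$.
Take $\eta=M^{-C'}$ and average $\lceil M^{C'}\rceil$ independent runs, with $C'$ large. Since $M\ge1/\delta$, the claim follows.\hfill$\square$

\medskip
Combining \eqref{eq:mc} with finite differences and the bound on $\nabla^2\psi$ gives one more fact.
For any $(x,t)$ and any $\Delta\in(0,1)$, the drift $b_t(x)$ can be estimated with mean square error at most $\Delta$ in $(M/\Delta)^C$ expected operations.

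\subsection{Sampling: proof of Theorem~\ref{thm:sample}}\label{app:sample}

Apply Theorem~\ref{thm:main} with $\delta'=\delta^2/(100T)$ and the largest permitted $\lambda$. Then $M\le(\Lambda T/\delta)^C$.
The hypothesis allows $\bbQ'=\bbQ^\star$ in part (ii).
Hence $|\cF_\lambda(q)+\log p(y)|\le\delta'T$, and part (iii) proves claim (i).

The law $\bbQ$ of Appendix~\ref{app:valid} satisfies $\KL\bbQ{\bbQ^\star}\le2\delta'T$.
By Pinsker's inequality, $\TV(\bbQ,\bbQ^\star)\le\delta/10$.
Here $\omega=\delta'\Lambda^{-C_2}$, so $\omega^{-2}>T$ and there are no restarts.
Let $\bbQ^b$ be the law of the diffusion with drift $b$ and initial law $q_0$.
By \eqref{eq:evidence}, $A_\lambda(q)\le\cF_\lambda(q)\le\Lambda^CT$. Lemma~\ref{lem:kill} and \eqref{eq:eint} then give, for $C_2$ large,
\[
\TV(\bbQ^b,\bbQ)\le\Pr(\tau\le T)\le\Lambda^C\omega^3T\le\delta/10 .
\]

It remains to sample from $\bbQ^b$ without a Gr\"onwall factor.
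Take a grid of mesh at most $\Delta$ that contains the observation times.
Start from $\widehat Y_0\sim q_0$, and on the grid interval that starts at $s$ let
\[
d\widehat Y=\widehat b_s\,dt+\sigma(\widehat Y_s)\,dW .
\]
Here $\widehat b_s$ is a fresh estimate of $b_{s+}(\widehat Y_s)$ with conditional mean square error at most $\Delta$.
Output the polygonal path $\widehat x$ through the grid values of $\widehat Y$.
This uses $(MT/\Delta)^C$ expected operations and no $\ell_n$.

For the analysis, let $X_0=\widehat Y_0$ and
\[
dX=\big(b_t(X)-\kappa D\big)\,dt+\sigma(X)\,dW,\qquad D=X-\widehat Y .
\]
On each piece, $b$ is bounded by $M^C$ and is $M^C$-Lipschitz in $(x,t)$. Therefore
\[
\E|b_t(X_t)-\widehat b_s|^2+\E|\sigma(X_t)-\sigma(\widehat Y_s)|^2\le M^C(\E|D_t|^2+\Delta).
\]
If $\kappa$ is a large power of $M$, It\^o's formula gives $\frac d{dt}\E|D_t|^2\le-\E|D_t|^2+M^C\Delta$, so $\E|D_t|^2\le M^C\Delta$.
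The bound \eqref{eq:girsanov}, with $\bbQ^b$ in place of $\bbP$, and Doob's inequality now give
\[
\KL{\Law(X)}{\bbQ^b}\le M^C\Delta T,\qquad\E\sup_t|D_t|^2\le M^C\Delta T^2 .
\]
On each grid interval, $\widehat Y-\widehat x$ is a bounded matrix times a Brownian bridge. Hence $\E\sup_t|\widehat Y_t-\widehat x(t)|^4\le M^C\Delta T$.

Choose $\Delta=(\delta/(MT))^{C'}$ with $C'$ large.
Then $\TV(\Law(X),\bbQ^\star)\le3\delta/10$ and $\Pr(\sup_t|X_t-\widehat x(t)|>\delta)\le\delta/2$.
A maximal coupling of $\Law(X)$ and $\bbQ^\star$ proves claim (ii).\hfill$\square$

\section{The exact posterior}\label{app:posterior}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

We have $q^\star_t=\rho_th_t/p(y)$, where $\rho_t$ is the unnormalized filtering density.
Let $v$ be either $\rho_t$ or $h_{T-t}$. Between observation times it solves
\[
\partial_tv=a:\nabla^2v+\beta\cdot\nabla v+cv,\qquad a=\Sigma/2 .
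\]
For $h$, $(\beta,c)=(f,0)$. For $\rho$, $(\beta,c)=(\nabla\cdot\Sigma-f,\ \frac12\sum_{ij}\partial_{ij}\Sigma_{ij}-\nabla\cdot f)$.
The initial value is $1$ or $p_0$, and $v$ is multiplied by $e^{-\ell_n}\le1$ at each observation time.

\paragraph{Bounds on $\log v$.}
The function $v$ is the increasing limit of the corresponding functions for the process killed outside large balls.
By \ref{a:conf}, $c\le\Lambda^C$. The maximum principle gives $v\le e^{\Lambda^CT}$, and local parabolic regularity shows that $v$ is smooth on each piece.

Fix $x_0$, and let $B$ denote quantities $(\Lambda T)^C(1+|x_0|)^C$.
On the unit ball around $x_0$, the function $\zeta=1-|x-x_0|^2$ satisfies
\[
(a:\nabla^2+\beta\cdot\nabla+c)\zeta^2\ge4(1-\zeta)/\Lambda-B\zeta\ge-\Lambda B^2\zeta^2 .
\]
For the last inequality, treat $\zeta\le1/(\Lambda B)$ and $\zeta>1/(\Lambda B)$ separately.
So $e^{-\Lambda B^2t}\zeta^2$ is a subsolution that vanishes on the boundary of the ball.
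On this ball, the initial value and each of the $N$ factors $e^{-\ell_n}$ are at least $e^{-B}$.
By comparison, $|\log v(x_0,t)|\le B$ for a new $B$.

\paragraph{Derivatives.}
Let $S_t$ be the sum of the $\ell_n$ applied so far, and let $w=\log v+S_t$.
Then $w$ is continuous in time and solves
\[
\partial_tw=a:\nabla^2w+\nabla w^\top a\nabla w+(\beta-2a\nabla S)\cdot\nabla w+\big(c-a:\nabla^2S+\nabla S^\top a\nabla S-\beta\cdot\nabla S\big).
\]
Lemma~\ref{lem:bern}, with $k=9$ and $\theta=1$, bounds the spatial derivatives of $w$ at $x_0$ up to order $9$ by a new $B$.
The equation then bounds those of $\partial_tw$ up to order $7$, and those of $\partial_t^2w$ up to order $5$.
With \eqref{eq:evidence}, this proves the tameness conditions in \ref{a:marg}.
The jumps of $\rho$ and $h$ cancel, so $q^\star$ is continuous in $t$.

\paragraph{Tails.}
Let $U=\exp(\sqrt{1+|x|^2}/\Lambda)$. By \ref{a:conf}, $\cG U\le\Lambda^CU$.
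Using \eqref{eq:evidence},
\[
\E_{q_t^\star}U\le p(y)^{-1}\E_\bbP U(x(t))\le e^{\Lambda^CT}.
\]
Jensen's inequality gives $\E_{q^\star_t}U^{1/(\Lambda^CT)}\le e$, which is the required exponential moment.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:dimfree}}\label{app:dimfree}

By Appendix~\ref{app:reg}, $H_t=\log h_t$ and the derivatives used below grow polynomially.
On each piece $\partial_tH+\cG H+\frac12|\nabla H|_\Sigma^2=0$, so
$\frac d{dt}\E_{q_t}H_t=\E_{q_t}[g_tH_t-\frac12|\nabla H_t|^2_\Sigma]$.
Since $\E_{q_t}g_t=0$, the test function $\bar H_t=H_t-\E_{q_t}H_t$ gives
\[
a_\lambda(t)\ge\frac d{dt}\E_{q_t}H_t-\frac\lambda2\Var_{q_t}(H_t).
\]
Integrate in time, using $H_T=0$ and $H_{t_n-}=H_{t_n}-\ell_n$. With $H_{0-}$ denoting the log message that includes all observations,
\[
\cF_\lambda(q)\ge\KL{q_0}{p_0}-\E_{q_0}H_{0-}-\frac\lambda2\int_0^T\Var_{q_t}(H_t)\,dt .
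\]
The first two terms sum to at least $-\log\E_{p_0}e^{H_{0-}}=-\log p(y)$. This proves the first claim.

At $q=q^\star$, the control $\nabla H$ has zero residual.
Thus $\E_{q_t^\star}[g\varphi]=\E_{q_t^\star}[\nabla H^\top\Sigma\nabla\varphi]$ for all $\varphi\in H^1(q_t^\star)$.
Testing \eqref{eq:resolvent} against $\varphi=\bar H-\psi^\lambda$ gives
\[
\E_{q_t^\star}|\nabla\varphi|^2_\Sigma=\lambda\,\E_{q_t^\star}\big[\psi^\lambda(\bar H-\psi^\lambda)\big]\le\frac\lambda4\,\E_{q_t^\star}\bar H^2,
\]
which is the second claim.\hfill$\square$

\section{Hardness of exact matching}\label{app:hard}

\paragraph{Construction.}
After padding, the formula has $m$ variables and at most $m$ clauses, with $m$ larger than an absolute constant.
Let $n=2m$. The state is $(z,x)\in\R^m\times\mathbb C^n$, so $K=5m$.
Fix an explicit smooth $\vartheta:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
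Identify literals with the functions $\pm z_i$, and define
\begin{gather*}
S(z)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\pm z_i}\big(1-\vartheta(\pm z_i)\big)\Big),\qquad
G(\zeta)=\vartheta(8|\zeta|^2-1)\frac{\zeta^2}{|\zeta|^2}\quad(\zeta\in\mathbb C),\\
s_j(z)=1-\vartheta\big(nS(z)-(n-1-j)\big),\qquad1\le j<n .
\end{gather*}
If the formula is unsatisfiable, then $S\equiv0$ and every $s_j\equiv1$.
If it is satisfiable, then $S=1$ and every $s_j=0$ on a shifted orthant $O=\{\pm z_i\ge1\text{ for all }i\}$. The standard Gaussian measure of $O$ is $\pi_O\ge7^{-m}$.

Let $z\in\R^m$ and $\xi_1,\dots,\xi_n\in\R^2\cong\mathbb C$ be independent standard Gaussians.
For every $t$, let $q_t=q$ be the law of $(z,x)$, where
\[
x_1=1+\xi_1/n,\qquad x_{j+1}=s_j(z)G(x_j)+\xi_{j+1}/n .
\]
This is an autoregressive flow with constant Jacobian determinant.
Let $v$ be the linear vector field with zero $z$-component and $x_j$-component $\mathrm i\,2^{j-n}x_j$.
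The prior has $\sigma=I$, $p_0=q$ and $f=v+\frac12\nabla\log q$.
The drift $\frac12\nabla\log q$ is compatible with $q$.
The function $G$ has bounded derivatives, and the derivatives of $s_j$ of any fixed order are at most $n^{O(1)}$.
Hence $f$ grows linearly, and \ref{a:model} and \ref{a:marg} hold with $d=2$ and $\Lambda=n^{O(1)}$.

\paragraph{The residual.}
The flow of $v$ preserves volume.
It rotates $x_{j+1}$ twice as fast as $x_j$, and $G(e^{\mathrm i\alpha}\zeta)=e^{2\mathrm i\alpha}G(\zeta)$.
It therefore preserves each $|x_{j+1}-s_jG(x_j)|$.
Only the factor of $q$ belonging to $x_1$ changes, and
\[
g=\frac{\nabla\cdot(qv)}q=-2^{1-n}n\operatorname{Im}\xi_1 .
\]
There are no observations, so $\bbQ^\star=\bbP$ and $\cF_0(q)=a_0$.
Lemma~\ref{lem:kill}, with $b=f$ and $e=g$, gives $\TV(q,q_t^\star)\le n2^{1-n}\le2^{-K/3}$ for $t\le1$. This proves (ii).

\paragraph{Satisfiable formulas.}
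Take $\varphi\in C_c^\infty$ and let $\Phi(z,\xi)=\varphi(z,x(z,\xi))$.
At any value of $S$, at most one $s_j$ has a nonzero derivative in $S$, and then $s_i=0$ for all $i>j$.
So an infinitesimal change in $z$ moves at most one coordinate $x_{j+1}$, and the change is not passed down the chain.
Hence $|\nabla_z\Phi|\le n^{O(1)}|\nabla\varphi|$.

Let $\bar\Phi(\xi)=\E[\Phi(z,\xi)\mid z\in O]$.
The Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality in $z$ give
\[
\E_\xi|\E_z\Phi-\bar\Phi|^2\le\pi_O^{-1}\E_\xi\Var_z(\Phi)\le\pi_O^{-1}n^{O(1)}\|\nabla\varphi\|^2 .
\]
On $O$ we have $x=(1,0,\dots,0)+\xi/n$. Gaussian integration by parts in $\operatorname{Im}\xi_1$ gives
\[
|\E[\bar\Phi\operatorname{Im}\xi_1]|\le\E\big[|\nabla\varphi|\ \big|\ z\in O\big]\le\pi_O^{-1/2}\|\nabla\varphi\| .
\]
Together these show that $|\E_q[g\varphi]|\le2^{-n}7^{m/2}n^{O(1)}\|\nabla\varphi\|$.
By \eqref{eq:a0}, $a_0\le n^{O(1)}(7/16)^m\le0.01$.

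\paragraph{Unsatisfiable formulas.}
On the set $U=\{\max_j|\xi_j|<n/2\}$, induction gives $|x_j|>1/2$ and $|G(x_j)|=1$.
Using principal arguments, define on $U$
\[
\Theta_1=\operatorname{Arg}x_1,\qquad\Theta_{j+1}=2\Theta_j+\operatorname{Arg}\big(x_{j+1}/G(x_j)\big).
\]
Each argument is taken of a number within $1/2$ of $1$.
So $\Theta_n$ is a smooth branch of the argument of $x_n$, and
\[
|\Theta_n|\le2^n,\qquad|\nabla\Theta_n|=1/|x_n|\le2,\qquad v\cdot\nabla\Theta_n=1 .
\]
Let $\varphi=-\Theta_n\prod_j\vartheta(2-16|\xi_j|^2/n^2)$, extended by zero outside $U$.
This function is smooth and bounded, and $|\nabla\varphi|\le2^nn^{O(1)}$.
It equals $-\Theta_n$ on $\{\max_j|\xi_j|\le n/4\}$, whose complement has probability at most $ne^{-n^2/32}$.
Since $|x_n|\to1$ in probability as $n\to\infty$,
\[
\E_q[g\varphi]=-\E_q[v\cdot\nabla\varphi]=1+o(1),\qquad\E_q|\nabla\varphi|^2=1+o(1).
\]
Thus $a_0\ge\frac12-o(1)\ge0.49$. This proves (i) and Theorem~\ref{thm:hard}.\hfill$\square$

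\section{Gaussian marginals}\label{app:gauss}

We prove Proposition~\ref{prop:gauss}.
Let $(H_\alpha)$ be the orthonormal Hermite basis of $L^2(q_t)$, and let $1_i$ be the $i$th unit multi-index.
Then $\partial_iH_\alpha=k_i^\alpha H_{\alpha-1_i}$, where $k_i^\alpha=\sqrt{\mu_i\alpha_i}$.
For $\alpha\ne0$, set $c_i^\alpha=\E_{q_t}[r_iH_{\alpha-1_i}]$ if $\alpha_i>0$, and $c^\alpha_i=0$ otherwise.
The vectors $c^\alpha$ list each Hermite coefficient of $r$ exactly once.

The fields $\nabla H_\alpha$ are orthogonal and span the closure of the gradient fields. Hence
\[
2a_0(t)=\sum_{\alpha\ne0}\frac{(c^\alpha\cdot k^\alpha)^2}{|k^\alpha|^2},\qquad
\E|r|^2-2a_0(t)=\sum_{\alpha\ne0}\sum_{i<j}\frac{(k_i^\alpha c_j^\alpha-k_j^\alpha c_i^\alpha)^2}{\mu\cdot\alpha},
\]
where the second equality is Lagrange's identity.
The quantity $k_i^\alpha c_j^\alpha-k_j^\alpha c_i^\alpha$ vanishes unless $\alpha_i,\alpha_j>0$.
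In that case it is the coefficient $\widehat\Omega_{ij}(\nu)$ of $H_\nu$ in $\Omega_{ij}$, with $\nu=\alpha-1_i-1_j$.
Therefore
\[
\E|r|^2-2a_0(t)=\sum_{i<j}\sum_\nu\frac{\widehat\Omega_{ij}(\nu)^2}{\mu_i+\mu_j+\mu\cdot\nu}.
\]
Mehler's formula gives $\E[\Omega_{ij}(z)\Omega_{ij}(z^s)]=\sum_\nu e^{-s\mu\cdot\nu}\widehat\Omega_{ij}(\nu)^2$.
Multiplying by $e^{-(\mu_i+\mu_j)s}$ and integrating over $s$ completes the proof.\hfill$\square$

\end{document}
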